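# Limits of Lazy Evaluation in Quantum Online Learning with the Hinge Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A support vector machine (SVM) is usually trained by computing a weight vector, although an online learner is scored only on its predictions. The quantum learner of Lim, Qiu, Rebentrost and Wang (2024) exploits this by evaluating weights only on demand. We ask how much such laziness can save, and show that in high dimension it saves almost nothing. Given entry-wise access to i.i.d. examples in $\mathbb R^d$, a single prediction with excess hinge risk $\epsilon$ requires $\sqrt d/\epsilon^{2-o(1)}$ quantum queries, however the prediction is formed. Essentially the same budget pays for explicit sparse weights in all $T$ rounds. In particular, regret $O(1/\sqrt T)$ requires $T^{1-o(1)}\sqrt d$ quantum queries, or $T^{1-o(1)}d$ classical ones. The bounds hold against every Euclidean ball of radius $B>1$. For $B\le1$, one prediction takes only $\tilde O(\sqrt d/\epsilon)$ queries.

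## 1 Introduction

Linear classifiers are among the basic tools of machine learning, and the soft-margin SVM is a standard way to fit one. Given examples $x\in\mathbb R^d$ with labels $y\in\{\pm1\}$, it seeks a vector $u$ of small norm for which $u\cdot x$ has small hinge loss
$$h(\hat y,y)=\max\{0,1-y\hat y\}.$$
When $d$ is large, even reading an example is expensive, so it is natural to count the entries of the data that a learner inspects.

**The online learning framework.** In round $t=1,\dots,T$, the learner has access to an example $x^{(t)}$, announces a number $\hat y^{(t)}$, and is then told $y^{(t)}$. Its regret against $u$ is
$$\mathit{Regret}(u)=\frac1T\sum_{t=1}^T\Big[h(\hat y^{(t)},y^{(t)})-h(u\cdot x^{(t)},y^{(t)})\Big].$$
It competes with all $u$ such that $\|u\|_2\le B$, where $B$ is a constant. Our lower bounds need no adversarial ordering of the data.

**Assumption 1.** The pairs $(x^{(t)},y^{(t)})$ are drawn independently from an unknown distribution $\mathcal D$ on $\{x:\|x\|_2\le1\}\times\{\pm1\}$.

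We can then also judge a single prediction. The *excess risk* of the last one is
$$\mathbb E\,h(\hat y^{(T)},y^{(T)})-\min_{\|u\|_2\le B}\mathbb E_{\mathcal D}\,h(u\cdot x,y).$$

Truncated gradient descent [LLZ09] attains regret $O(1/\sqrt T)$ in time $O(Td)$. Lim, Qiu, Rebentrost and Wang [LQRW24] gave a quantum version with time $\tilde O(T^{5/2}\sqrt d)$. Their starting point is that an update changes $d$ numbers while a prediction is only one number. They therefore keep the weights implicit and recompute them whenever a prediction needs them. This suggests the following question.

> *Is one good SVM prediction cheaper than learning an explicit sparse model and using it in every round?*

**Main contribution.** For $B>1$ and large $d$, the answer is no, up to subpolynomial factors. Let $\epsilon=T^{-\gamma}$ for a fixed $\gamma\in(0,1/2]$, and let $d\ge\epsilon^{-2}$. We prove that $\sqrt d/\epsilon^{2-o(1)}$ quantum queries are necessary, both for one prediction with excess risk $\epsilon$ (Theorem 5.1) and for regret $\epsilon$ (Theorem 5.2). The learner may be nonlinear and computationally unbounded, and it need not output any weights. The same proof gives $d/\epsilon^{2-o(1)}$ for classical learners.

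Two short algorithms show that the result is sharp. For $d\ge T^2$, explicit sparse weights can be maintained throughout the run at essentially this cost (Theorem 5.3). For $B\le1$, the lower bound fails (Theorem 5.4).

**Table 1:** Summary of query bounds for $T^2\le d\le\operatorname{poly}(T)$. In the upper bounds, accuracies are stated up to logarithmic factors.

| Problem | Earlier upper bound | Our lower bound | Our upper bound |
|---|---|---|---|
| Quantum, regret $T^{-1/2}$, $B>1$ | $\tilde O(T^{5/2}\sqrt d)$ [LQRW24] | $T^{1-o(1)}\sqrt d$ | $\tilde O(T\sqrt d)$ |
| Quantum, one prediction, $B>1$ | $\tilde O(\sqrt d/\epsilon^5)$ [LQRW24] | $\sqrt d/\epsilon^{2-o(1)}$ | $\tilde O(\sqrt d/\epsilon^2)$ |
| Quantum, one prediction, $B\le1$ | $\tilde O(\sqrt d/\epsilon^5)$ [LQRW24] | | $\tilde O(\sqrt d/\epsilon)$ |
| Classical, regret $T^{-1/2}$, $B>1$ | $O(Td)$ [LLZ09] | $T^{1-o(1)}d$ | |

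**Techniques.** The obvious hard instance hides $\epsilon^{-2}$ coordinates and sets $x=ye_j$ for a random hidden $j$. This instance fails for unrestricted learners. The best vector of norm $B$ gains only $B\epsilon$ over the zero prediction. A learner gains as much by locating $B/\epsilon$ coordinates and predicting perfectly on them. A lazy learner needs just one search, on the test example. In a hard instance, partial knowledge must therefore be worthless.

We construct two experiments. In the *null* experiment, always predicting $+1$ is optimal. In the *planted* experiment, some vector of norm at most $B$ does better, by placing nearly all positive examples just beyond the kink of the loss.

Each example carries masked signs on hidden features, arranged in $D$ layers, and the experiments differ only in the last layer. A positive example has biased signs in one layer. The low-order moments of the bias in layer $f+1$ are cancelled by examples biased in layer $f$. Undoing this cancellation takes $K=T^{\Omega(1/D)}$ signs of layer $f$. These costs multiply across layers, so the two experiments agree exactly on any $\epsilon^{-2+o(1)}$ features. Finally, Markov's inequality for polynomials shows that each feature costs about $\sqrt d$ queries.

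**Applications.** The $O(Td)$ running time of [LLZ09] is optimal for the SVM up to $T^{o(1)}$ whenever $d\ge T$. No improvement of [LQRW24] can keep the factor $\sqrt d$ and lower the exponent of $T$ below one.

Theorem 5.1 also covers offline training with any output format, including entry oracles and quantum states. Training and one evaluation on a fresh example together cost $\sqrt d/\epsilon^{2-o(1)}$ queries, for any sample size polynomial in $1/\epsilon$.

## 2 Related Work

The closest lower bounds concern algorithms that return a near-optimal vector. For margin maximization, Clarkson, Hazan and Woodruff [CHW12] proved nearly tight classical bounds. Li, Chakrabarti and Wu [LCW19] proved the quantum bound $\Omega(\sqrt n+\sqrt d)$ for $n$ examples at constant accuracy.

For regression, Chen and de Wolf [CdW23] proved the quantum bounds $\Omega(\sqrt d/\epsilon^{1.5})$ for Lasso and $\Omega(d/\epsilon)$ for Ridge. With limited attribute observation, $\Omega(d/\epsilon)$ classical queries are needed for Lasso [CSS11], and $\Omega(d/\epsilon^2)$ for Ridge with a norm-bounded output [HK12]. These arguments recover hidden information from the returned vector, so they do not apply to a learner that returns one number. We know of no earlier bound of order $\sqrt d/\epsilon^{2-o(1)}$ for unrestricted predictions on i.i.d. data.

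Other oracles have also been studied. Garg, Kothari, Netrapalli and Sherif [GKNS21] showed that nonsmooth convex minimization needs $\Omega(1/\epsilon^2)$ quantum first-order queries. Cesa-Bianchi, Mansour and Shamir [CMS15] bounded the number of kernel evaluations needed for learning, and pointed out the role of a kink in the loss.

Our proof borrows four ideas. Revealing an instance one layer at a time goes back to Nemirovski and Yudin [NY83]. Our interpolation weights are a variant of the dual polynomial for OR [Špa08], used to hide information as in [BIVW16]. Combining matched moments with expansion is standard for random constraint satisfaction [KMOW17]. Aaronson [Aar05] used Markov's inequality for higher derivatives to bound the cost of finding many marked items.

Theorem 5.3, included to show tightness, combines sampling by squared magnitude [CHW12, KS14], sample-and-hold [EV02] and online gradient descent [Zin03].

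## 3 Preliminaries

**Notations.** We write $[m]=\{1,\dots,m\}$, and $\tilde O$ hides factors polylogarithmic in $d$, $T$ and $1/\epsilon$. Densities on $\{\pm1\}^m$ are relative to the uniform distribution. For a function $P$ on the cube, $\widehat P(S)=\mathbb E[P(\xi)\prod_{e\in S}\xi_e]$ with $\xi$ uniform.

Clipping a prediction to $[-1,1]$ never increases its loss. We therefore assume $\hat y\in[-1,1]$, so that the learner's loss is $1-y\hat y$.

**Quantum computational model.** We allow a stronger oracle than that of [LQRW24], which strengthens the lower bounds.

**Data Input 1.** From the start, the learner may apply
$$|t,j,v\rangle\mapsto|t,j,v\oplus x^{(t)}_j\rangle\qquad(t\in[T],\ j\in[d]).$$
The label $y^{(t)}$ is revealed, at no cost, once $\hat y^{(t)}$ has been announced.

A *$Q$-query learner* makes at most $Q$ queries in total, on every oracle. A classical learner is randomized and queries one entry at a time. Running times count arithmetic operations at unit cost, as in [LQRW24].

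**Polynomials and quantum subroutines.** We use the following known results.

**Fact 1** ([BBC+01]). If the entries of an oracle unitary are affine functions of a bit string $z$, then the acceptance probability of a $Q$-query algorithm is a polynomial in $z$ of degree at most $2Q$.

**Fact 2** (V. A. Markov; see [Riv90]). If a real polynomial of degree at most $N$ is bounded in absolute value by $1$ on $[-1,1]$, then its $k$-th derivative is bounded there by $N^{2k}/(2k-1)!!$. By rescaling, if it is bounded by $1$ on $[0,1]$, its coefficient of degree $k$ has absolute value at most $(2N)^{2k}/(2k)!$.

A unitary *encodes* $v\in\mathbb C^d$ if it maps $|0\rangle|0\rangle$ to $|0\rangle\sum_jv_j|j\rangle$ plus a vector whose first register is orthogonal to $|0\rangle$.

**Fact 3** ([GSLW19]). Let $U$ encode $v$, and let $\zeta,\epsilon\in(0,1/2)$.

1. If $A>1$ and $A\|v\|_2\le1-\zeta$, then $O(A\zeta^{-1}\log(A/\epsilon))$ uses of $U$ and $U^\dagger$ encode a vector within $\epsilon$ of $Av$.
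2. With $O(\zeta^{-1}\log(1/\epsilon))$ uses, one can encode a vector that is within $\epsilon$ of $v/\|v\|_2$ whenever $\|v\|_2\ge\zeta$.

## 4 Hard Distribution

Fix $B>1$, $\gamma\in(0,1/2]$ and $\delta\in(0,\gamma)$. Choose an integer $D>100/\delta$ and a number $b\in(0,1)$ with $(1-b^2)^{-1}+b^2\le B^2$. Throughout, $T$ is sufficiently large in terms of these constants alone, $\epsilon=T^{-\gamma}$, and $d\ge\epsilon^{-2}$. Set
$$\alpha=\lceil\ln T\rceil,\quad K=\lceil T^{2/D}\rceil,\quad r=\alpha^2K^8,\quad m=Dr,\quad \tau=\tfrac12\alpha\sqrt r,\quad \rho=\alpha^{-4D-1},$$
$$\pi=\tfrac12\rho^{D-1},\quad n=\lfloor(\epsilon m)^{-2}\rfloor,\quad q=\lfloor n/m^2\rfloor,\quad \ell=\lfloor(d-1)/m\rfloor,\quad p=\alpha^2/\ell,\quad \Delta=\epsilon T^{1/D}.$$
Thus $1/\pi$ is polylogarithmic in $T$, and
$$T^{16/D}\le m\le T^{\delta/6},\qquad T^\gamma\le\frac{1}{2\epsilon^2m^4}\le q\le T,\qquad \ell\ge\frac d{2m},\qquad np\le\frac12.\tag{1}$$

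### 4.1 Layered sign patterns

Split $[m]$ into $D$ *layers* of size $r$. For $S\subseteq[m]$, let $S_f$ be its part in layer $f$, and let $S_{>f}$ be its part in the later layers. The next lemma is the main step. Its proof is in Appendix A.1.

**Lemma 4.1** (Sign patterns). There is a density $P$ on $\{\pm1\}^m$ with the following properties, where $P_0$ is obtained from $P$ by resampling the last layer uniformly.

1. $\Pr_{\xi\sim P}[\sum_e\xi_e<\tau]\le T^{-3}$.
2. $P_0(\xi)\ge\rho^{D-1}$ for every $\xi$.
3. $\widehat P(S)=0$ whenever some $f<D$ satisfies $|S_f|<K$ and $1\le|S_{>f}|\le4D$.

### 4.2 Examples and labels

We use one constant coordinate, indexed by $0$, and $m\ell$ coordinates indexed by $(e,s)\in[m]\times[\ell]$. All other coordinates are zero.

A *feature* is a pair $(e,c)\in[m]\times[n]$. It has a uniform sign $\kappa_{e,c}$. It *occupies* coordinate $(e,s)$ if $z_{e,c,s}=1$, where $z_{e,c,s}$ is a Bernoulli($p$) bit. All these signs and bits are independent.

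Given $(\kappa,z)$, the planted distribution $\mathcal D_{\kappa,z}$ is sampled as follows.

1. Set $y=-1$ with probability $\pi$, and $y=+1$ otherwise.
2. Draw $\xi\in\{\pm1\}^m$ uniformly if $y=-1$, and from $P$ if $y=+1$.
3. Draw $J\in[n]^m$ uniformly, and put $a_e=\xi_e\kappa_{e,J_e}$.
4. Set $x_0=\sqrt{1-b^2}$ and $x_{(e,s)}=\dfrac{b}{\alpha\sqrt{2m}}\,a_e\,z_{e,J_e,s}$.

The null distribution uses $P_0$ in place of $P$. In the *planted* and *null experiments*, we draw $(\kappa,z)$ once and then draw $T$ independent examples from the corresponding distribution.

Call $z$ *regular* if each feature occupies at most $2\alpha^2$ coordinates, including at least one that no other feature occupies. The following lemma is proved in Appendix A.2.

**Lemma 4.2** (Gap between the experiments).

1. The string $z$ is regular with probability at least $1-T^{-3}$.
2. For regular $z$ and any $\kappa$, examples from $\mathcal D_{\kappa,z}$ satisfy $\|x\|_2\le1$. There is also a vector $u$ with $\|u\|_2\le B$ such that $H=h(u\cdot x,y)-(1-y)$ satisfies $|H|\le1$ and $\mathbb EH\le-4\Delta$.
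3. Under the null distribution, $\Pr[y=-1\mid J,\xi]\le1/2$.

Here $1-y$ is the loss of the constant prediction $+1$.

### 4.3 Indistinguishability

For a set $\mathcal C$ of features, let $a_{\mathcal C}$ be the list of all signs $a^{(t)}_e$ with $(e,J^{(t)}_e)\in\mathcal C$. The next two lemmas are proved in Appendices A.3 and A.4.

**Lemma 4.3** (Few features reveal nothing). With probability at least $1-T^{-3}$ over $J^{(1)},\dots,J^{(T)}$, the following holds. For every label sequence and every set $\mathcal C$ of at most $q$ features, the law of $a_{\mathcal C}$ given the $J^{(t)}$ and the labels is the same in both experiments.

**Lemma 4.4** (Few queries reveal almost nothing). Consider a $Q$-query learner such that
$$Q\le T^{-\delta}\sqrt d/\epsilon^2\ \text{ (quantum)}\qquad\text{or}\qquad Q\le T^{-\delta}d/\epsilon^2\ \text{ (classical)}.\tag{2}$$
For any $[0,1]$-valued function of its predictions and the labels, the expectations in the two experiments differ by at most $2T^{-3}$.

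## 5 Regret and Query Complexity Analysis

### 5.1 Lower bound for one prediction

The first theorem applies even if the learner spends its whole budget on the last round. Its proof is in Appendix B.1.

**Theorem 5.1** (One prediction). Fix $B>1$, $\gamma\in(0,1/2]$ and $\delta>0$. Let $T$ be sufficiently large, $\epsilon=T^{-\gamma}$ and $d\ge\epsilon^{-2}$. For every learner satisfying (2), there is a distribution as in Assumption 1 on which its last prediction has excess risk greater than $\epsilon$.

### 5.2 Lower bound for online learning

The second theorem rules out guarantees in expectation as well as with constant probability. Its proof is in Appendix B.2.

**Theorem 5.2** (Regret for online hinge loss). Under the hypotheses of Theorem 5.1, for every learner satisfying (2) there are a distribution as in Assumption 1 and a vector $u$ with $\|u\|_2\le B$ such that
$$\Pr[\mathit{Regret}(u)\ge2\epsilon]\ge1-1/T\qquad\text{and}\qquad\mathbb E\,\mathit{Regret}(u)>\epsilon.$$

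Letting $\gamma$ approach $1/2$ shows that, for $d\ge T$, regret $T^{-1/2+o(1)}$ needs $T^{1-o(1)}\sqrt d$ quantum queries or $T^{1-o(1)}d$ classical queries.

### 5.3 A matching algorithm with explicit sparse weights

The next algorithm queries only current and past examples. It is described and analyzed in Appendix B.3.

**Theorem 5.3** (Explicit weights). Fix $B$, let $L=\log_2(dT)+2$, and let $\sqrt{L/T}\le\epsilon\le1$. There is a quantum learner with running time $\tilde O((\sqrt d+T)/\epsilon^2)$ that predicts the clipped value of $w^{(t)}\cdot x^{(t)}$. Each $w^{(t)}$ is computed in round $t$, is stored classically, and has at most $2L/\epsilon^2$ nonzero entries. For every fixed data sequence with $\|x^{(t)}\|_2\le1$ and every $\|u\|_2\le B$, we have $\mathbb E\,\mathit{Regret}(u)=O(\epsilon)$.

Presenting the test example in a uniformly random round gives one prediction with excess risk $O(\epsilon)$ at the same cost. Both lower bounds are therefore tight up to $T^{o(1)}$ in the range of Table 1.

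### 5.4 Comparators in the unit ball

If $B\le1$, no comparator passes the kink, and lazy evaluation beats the bound of Theorem 5.1. The proof is in Appendix B.4.

**Theorem 5.4** (Unit ball). Let $B\le1$, $\epsilon\in(0,1/2)$ and $T\ge\epsilon^{-2}$. Under Assumption 1, a last prediction with excess risk $O(\epsilon)$ can be made with $\tilde O(\sqrt d/\epsilon)$ queries.

## 6 Discussion and Conclusion

For the SVM with $B>1$ in high dimension, one prediction and a complete run with explicit sparse weights both have quantum query complexity $\sqrt d/\epsilon^{2\pm o(1)}$. The quantum advantage is quadratic in the dimension and absent from the exponent of the accuracy. At the optimal regret rate, the total cost is almost that of one Grover search per round, even though the data distribution never changes.

Our bounds leave a factor $T^{o(1)}$, and we do not know whether it can be made polylogarithmic. The online upper bound matches only for $d\ge T^2$, and Theorem 5.1 assumes a sample size polynomial in $1/\epsilon$. The construction also depends on the kink, which makes the prediction $+1$ optimal for a whole interval of label probabilities. We make no claim for the logistic or squared loss.

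## A Omitted Proofs in Section 4

### A.1 Proof of Lemma 4.1

*Interpolation weights.* For $k\in[K]$, put
$$\beta_k=\frac{\alpha k^4}{\sqrt r}\in(0,1],\qquad c_k=\prod_{i\in[K]\setminus\{k\}}\frac{i^4}{i^4-k^4}.$$
Lagrange interpolation at the nodes $\beta_k$, evaluated at $0$, gives
$$\sum_kc_k\beta_k^s=\mathbb 1[s=0]\qquad(0\le s<K).\tag{3}$$
The weights decay geometrically:
$$|c_k|=\prod_{i\ne k}\frac{i^2}{|i^2-k^2|}\prod_{i\ne k}\frac{i^2}{i^2+k^2}\le\frac{2(K!)^2}{(K-k)!\,(K+k)!}\cdot2^{-(k-1)}\le4\cdot2^{-k}.$$
Hence $C=\sum_k|c_k|$ lies in $[1,4]$. Put $\lambda_k=|c_k|/C$, and define densities on $\{\pm1\}^r$ by
$$G_k(\xi)=\prod_{e=1}^r(1+\beta_k\xi_e),\qquad G=\sum_k\lambda_kG_k.$$
For $|S|=s\in[4D]$, we have $\widehat G(S)=\mu_sr^{-s/2}$, where
$$\mu_s=\sum_k\lambda_k(\alpha k^4)^s=O(\alpha^{4D}).$$
By the geometric decay, the implied constant depends only on $D$.

*A bounded function with the same low-order coefficients.* Put $\mu_0=0$ and $\mathrm i=\sqrt{-1}$. The Vandermonde system
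$$\sum_{j=0}^{4D}v_j(\mathrm ij)^s=\mu_s\qquad(0\le s\le4D)$$
has a solution with $|v_j|=O(\alpha^{4D})$. Define
$$M(\xi)=\operatorname{Re}\sum_{j=0}^{4D}v_j\prod_{e=1}^r\Big(1+\frac{\mathrm ij\,\xi_e}{\sqrt r}\Big).$$
Then $M$ has mean zero, and $\widehat M(S)=\widehat G(S)$ for $1\le|S|\le4D$. The $j$-th product has modulus at most $e^{j^2/2}$. So $\|M\|_\infty=O(\alpha^{4D})$, and $\rho\|M\|_\infty\le1/8$ for large $T$.

*The recursion.* Write $\xi^f$ for layer $f$ of $\xi$. Let $\vartheta_D=1$, and let $\vartheta_f=1-\rho$ for $f<D$. Define $\Phi_D=G(\xi^D)$ and, for $f=D-1,\dots,1$,
$$\Phi_f=\rho\,\Phi_{f+1}+\sum_kG_k(\xi^f)\Big[(1-\rho)\lambda_k-\rho\,c_k\,\vartheta_{f+1}M(\xi^{f+1})\Big].\tag{4}$$
The function $\Phi_f$ depends only on layers $f,\dots,D$. Since $|c_k|/8\le(1-\rho)\lambda_k$, each bracket lies in $[0,2(1-\rho)\lambda_k]$. Therefore
$$\rho\,\Phi_{f+1}\le\Phi_f\le\rho\,\Phi_{f+1}+2(1-\rho)G(\xi^f).\tag{5}$$
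As $M$ has mean zero, $\Phi_f$ is a density whose marginal on layer $f$ is $1+\vartheta_f(G-1)$. We take $P=\Phi_1$.

*Part 1.* Iterating the upper bound in (5) shows that $P$ is at most twice a convex combination of the densities $G_k(\xi^f)$. Under each of these, the $m$ signs are independent and their sum has mean $r\beta_k\ge2\tau$. Hoeffding's inequality gives
$$\Pr_P\Big[\sum_e\xi_e<\tau\Big]\le2e^{-\tau^2/(2m)}=2e^{-\alpha^2/(8D)}\le T^{-3}.$$

*Part 2.* The lower bound in (5) gives $P\ge\rho^{D-1}G(\xi^D)$. Averaging over $\xi^D$ proves the claim.

*Part 3.* We prove the following by downward induction on $f$:

> $\widehat\Phi_f(S)=0$ if some $i$ with $f\le i<D$ satisfies $|S_i|<K$ and $1\le|S_{>i}|\le4D$.

For $f=D$ this is vacuous. Let $f<D$. We may assume that $S$ lies in layers $f,\dots,D$, since otherwise the coefficient is zero.

Suppose $i>f$. The first term of (4) contributes zero by induction. The second contributes zero because it depends only on layers $f$ and $f+1$, while $S$ meets a later layer.

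Suppose $i=f$, and write $S'=S_{>f}$. Viewing $M$ as a function of layer $f+1$, we claim that
$$\widehat\Phi_{f+1}(S')=\vartheta_{f+1}\widehat M(S').$$
If $S'$ lies in layer $f+1$, this follows from the marginal of $\Phi_{f+1}$. Otherwise the right side is zero. The left side is then zero by induction with $i=f+1$, because $|S'|\le4D<K$. Substituting into (4) gives
$$\widehat\Phi_f(S)=\rho\,\widehat\Phi_{f+1}(S')\Big(\mathbb 1[S_f=\emptyset]-\sum_kc_k\beta_k^{|S_f|}\Big),$$
which vanishes by (3). ∎

### A.2 Proof of Lemma 4.2

*Part 1.* A feature occupies $\alpha^2$ coordinates on average. By Chernoff's bound, it occupies more than $2\alpha^2$ with probability at most $e^{-\alpha^2/3}$.

Independently for each $s$, the feature $(e,c)$ is the sole occupant of $(e,s)$ with probability $p(1-p)^{n-1}\ge p/2$. So it has no private coordinate with probability at most $e^{-\alpha^2/2}$. A union bound over the $mn\le T$ features proves the claim.

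*Part 2.* For regular $z$,
$$\|x\|_2^2\le1-b^2+2\alpha^2m\cdot\frac{b^2}{2\alpha^2m}=1.$$
Put $\nu=b^2/(\alpha m\sqrt{2n})$, and note that $2m\nu\le1$ and $\tau\le m$. Give $u$ the value $b\kappa_{e,c}/\sqrt{mn}$ on one private coordinate of each feature $(e,c)$. Set $u_0=(1-\nu\tau)/\sqrt{1-b^2}$, and set all other entries to zero. Then
$$\|u\|_2^2\le(1-b^2)^{-1}+b^2\le B^2,\qquad u\cdot x=1+\nu\Big(\sum_e\xi_e-\tau\Big)\in[0,2].$$

If $y=+1$, then $0\le H\le\mathbb 1[\sum_e\xi_e<\tau]$. If $y=-1$, then $H=\nu(\sum_e\xi_e-\tau)$, which has conditional mean $-\nu\tau$. So $|H|\le1$, and Lemma 4.1(1) gives $\mathbb EH\le T^{-3}-\pi\nu\tau$.

Finally, $m\sqrt n\le1/\epsilon$ and $\sqrt r\ge T^{8/D}$, so
$$\pi\nu\tau\ge\frac{\pi b^2\epsilon\sqrt r}{2\sqrt2}\ge5\Delta.$$
Hence $\mathbb EH\le-4\Delta$.

*Part 3.* The vector $J$ is independent of $(\xi,y)$. By Lemma 4.1(2), $(1-\pi)P_0(\xi)\ge\rho^{D-1}/2=\pi$. The claim follows from Bayes' rule. ∎

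### A.3 Proof of Lemma 4.3

A *cell* is a pair $(t,e)\in[T]\times[m]$, and its feature is $(e,J^{(t)}_e)$. For a set $E$ of cells, let $\operatorname{ft}(E)$ be the number of distinct features among them.

*Expansion.* We first show that, with probability at least $1-T^{-3}$,
$$|E|-\operatorname{ft}(E)\le D|R|\qquad\text{for all }R\subseteq[T]\text{ with }|R|\le q\text{ and all }E\subseteq R\times[m].\tag{6}$$
The left side is monotone in $E$, so it suffices to take $E=R\times[m]$. Let $|R|=s\ge1$, and expose the cells one at a time. Conditionally on the earlier cells, each repeats a feature with probability at most $s/n\le m^{-2}$. The probability of at least $Ds$ repeats is therefore at most
$$\binom{ms}{Ds}m^{-2Ds}\le m^{-Ds}\le T^{-16s}.$$
Summing over the at most $T^s$ sets of each size proves (6).

*Reduction to one moment.* Fix the $J^{(t)}$ satisfying (6), the labels, and $\mathcal C$. The law of $a_{\mathcal C}$ is determined by the moments $\mathbb E\prod_{(t,e)\in E}a^{(t)}_e$, where $E$ ranges over sets of cells with features in $\mathcal C$. Put $S^t=\{e:(t,e)\in E\}$. The moment equals
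$$\mathbb E\Big[\prod_{(t,e)\in E}\kappa_{e,J^{(t)}_e}\Big]\cdot\prod_t\mathbb E\Big[\prod_{e\in S^t}\xi^{(t)}_e\Big].$$
If $E$ avoids layer $D$, this is the same in both experiments. If $E$ meets layer $D$, it is zero in the null experiment. It remains to show that a set $E$ with nonzero planted moment avoids layer $D$.

For such a set, every feature occurs an even number of times. Moreover, each round with $S^t\ne\emptyset$ has label $+1$ and $\widehat P(S^t)\ne0$. By Lemma 4.1(3),
$$1\le|S^t_{>f}|\le4D\quad\Longrightarrow\quad|S^t_f|\ge K.\tag{7}$$

*Counting rounds.* Let $E_f$ be the part of $E$ in layers $f,\dots,D$, and let $R_f$ be the set of rounds that $E_f$ meets.

By (7) with $f=1$, every $t\in R_2$ has $|S^t|>4D$. Any $q$ such rounds would contain more than $4Dq$ cells of $E$ on at most $q$ features, contradicting (6). Hence $|R_2|<q$.

Now let $f\ge2$. Each feature belongs to one layer, so it occurs an even number of times in $E_f$. Thus $\operatorname{ft}(E_f)\le|E_f|/2$, and (6) gives
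$$|E_f|\le2D|R_f|.\tag{8}$$
For $2\le f<D$, inequality (8) at $f+1$ shows that at least half of the rounds in $R_{f+1}$ have $|S^t_{>f}|\le4D$. By (7), each of these has at least $K$ cells in layer $f$. Therefore
$$\tfrac12K|R_{f+1}|\le|E_f|\le2D|R_f|.$$
Iterating gives
$$|R_D|\le q\,(4D/K)^{D-2}\le(4D)^{D-2}\,T^{\,1-2(D-2)/D}<1.$$
So $E$ avoids layer $D$. ∎

### A.4 Proof of Lemma 4.4

By (1) and (2), we have $Q\sqrt p\le q/12$ in the quantum case and $Qp\le q/12$ in the classical case.

Fix all $J^{(t)}$, all labels and all signs $a^{(t)}_e$. The oracle is now a function of $z$, which is independent of the fixed data. Let $A(z)\in[0,1]$ be the expectation of the given function over the learner's randomness. It is defined for every $z$, including strings for which the examples violate the norm bound.

Write $A$ as a multilinear polynomial. Its coefficients are
$$A_U=\sum_{V\subseteq U}(-1)^{|U\setminus V|}A(\mathbb 1_V).$$
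If $z$ is supported in $U$, the oracle depends only on signs whose features appear in $U$. So $A_U$ depends only on $a_{\mathcal C}$, for a set $\mathcal C$ of at most $|U|$ features.

For independent Bernoulli($\theta$) bits, the mean of $A$ is
$$F(\theta)=\sum_kF_k\theta^k,\qquad F_k=\sum_{|U|=k}A_U.$$
This polynomial lies in $[0,1]$ for $\theta\in[0,1]$. We show that $|F_k|p^k\le2^{-k}$ for all $k>q$.

*Quantum case.* Each data entry is either constant or a fixed multiple of one bit of $z$. The oracle unitary is therefore affine in $z$. Facts 1 and 2 give
$$|F_k|p^k\le\frac{(4Q\sqrt p)^{2k}}{(2k)!}\le\Big(\frac{2eQ\sqrt p}{k}\Big)^{2k}\le2^{-k}.$$

*Classical case.* Fix the learner's random choices. It becomes a decision tree of depth at most $Q$ in $z$, from which we remove repeated queries. A leaf reached by $i$ ones and $j$ zeros contributes $\theta^i(1-\theta)^j$ times a number in $[0,1]$. The coefficients of $F$ are thus dominated in absolute value by those of $\sum_{\text{leaves}}\theta^i(1+\theta)^j$. By induction on the depth, these are dominated by the coefficients of $(1+2\theta)^Q$. Averaging over the random choices gives
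$$|F_k|p^k\le\frac{(2Qp)^k}{k!}\le\Big(\frac{2eQp}{k}\Big)^k\le2^{-k}.$$

In both cases, $F(p)$ is within $2^{-q}$ of $\sum_{k\le q}F_kp^k$. Now average over the signs. On the event of Lemma 4.3, this truncated sum has the same mean in both experiments. The total difference is at most $T^{-3}+2^{1-q}\le2T^{-3}$. ∎

## B Omitted Proofs in Section 5

For the first two proofs we may assume $\delta<\gamma$, since decreasing $\delta$ weakens (2). Put
$$W_t=h(\hat y^{(t)},y^{(t)})-(1-y^{(t)})=y^{(t)}(1-\hat y^{(t)})\in[-2,2].$$
In the null experiment, condition on $\kappa$, $z$ and all $(J^{(t)},\xi^{(t)})$. This fixes the oracle. The labels remain independent, and each has nonnegative mean by Lemma 4.2(3). Since $1-\hat y^{(t)}\ge0$ is chosen before $y^{(t)}$ is revealed,
$$\mathbb E[W_t\mid W_1,\dots,W_{t-1}]\ge0\quad\text{in the null experiment}.\tag{9}$$

### B.1 Proof of Theorem 5.1

Apply Lemma 4.4 to $(W_T+2)/4$. By (9), we get $\mathbb EW_T\ge-8T^{-3}$ in the planted experiment. Since $W_T\le2$, Lemma 4.2(1) yields a pair $(\kappa,z)$ with $z$ regular and
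$$\mathbb E[W_T\mid\kappa,z]\ge-11T^{-3}.$$
Take $\mathcal D=\mathcal D_{\kappa,z}$ and the vector $u$ of Lemma 4.2(2). The excess risk is at least
$$\mathbb E[W_T\mid\kappa,z]-\mathbb EH\ge4\Delta-11T^{-3}>\epsilon.\qquad∎$$

### B.2 Proof of Theorem 5.2

Let $\bar W=\frac1T\sum_tW_t$, and note that $T\Delta^2\ge T^{2/D}$. In the null experiment, (9) and Azuma's inequality give
$$\Pr[\bar W\le-\Delta]\le e^{-T\Delta^2/8}\le T^{-3}.$$
By Lemma 4.4, this probability is at most $3T^{-3}$ in the planted experiment. It is therefore at most $4T^{-3}$ conditionally on some $(\kappa,z)$ with $z$ regular.

Fix this pair and its vector $u$, and let $\bar H$ be the average of $H$ over the $T$ examples. Hoeffding's inequality gives
$$\Pr[\bar H\ge-3\Delta]\le e^{-T\Delta^2/2}\le T^{-3}.$$
So $\mathit{Regret}(u)=\bar W-\bar H\ge2\Delta\ge2\epsilon$ with probability at least $1-5T^{-3}$. The regret is always at least $-3$, so its expectation exceeds $\epsilon$. ∎

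### B.3 Proof of Theorem 5.3

*The algorithm.* Put $\sigma=L/(\epsilon^2T)\le1$ and $\eta=\sqrt{L/T}$. At the start of each round $t$, perform a *scan* independently with probability $\sigma$. A scan draws $A,A'$ uniformly from $[0,1)$ and *marks* every $j$ for which the fractional part of $A+jA'$ is below $(x^{(t)}_j)^2$. These events are pairwise independent. Repeated minimum finding [DH96] lists all $k$ marked coordinates in time $\tilde O((k+1)\sqrt d)$, with failure probability at most $T^{-2}$.

When a coordinate is first marked, read all its past entries. Read it in every later round as well.

Let $S_{t,j}=\sum_{s\le t}(x^{(s)}_j)^2$. An *epoch* $I$ of $j$ is a maximal interval of rounds on which $S_{t,j}>0$ and $\lfloor\log_2S_{t,j}\rfloor$ is constant. Let $S_I$ be the value of $S_{t,j}$ in its first round. Let $N_I$ be the number of marks of $j$ up to and including that round. Call $I$ *active* if $S_I\ge1/d$. Each coordinate has at most $L$ active epochs, and $\sum_{t\in I}(x^{(t)}_j)^2\le2S_I$.

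During an active epoch, put $\omega_I=N_I/(\sigma S_I)$ and
$$w^{(t)}_j=-\omega_I\,\eta\sum_{s\in I,\ s<t}g_s\,x^{(s)}_j,$$
where $g_s\in[-1,1]$ is a subgradient of $h(\cdot,y^{(s)})$ at $w^{(s)}\cdot x^{(s)}$. Outside active epochs, set $w_j^{(t)}=0$. Unmarked coordinates have weight zero, so $w^{(t)}$ can be maintained from the entries read.

If the number of scans or marks exceeds $2\sigma T$, use the zero vector from then on. This gives the stated time and sparsity bounds.

*A second-moment bound.* For a scan in round $s$ and any reals $a_j$, pairwise independence and Cauchy–Schwarz give
$$\mathbb E\Big(\sum_{j\text{ marked}}a_j\Big)^2\le2\sum_ja_j^2(x^{(s)}_j)^2.\tag{10}$$
By Chebyshev's inequality, the cap is exceeded with probability at most $3/(\sigma T)\le3\epsilon^2$. Clipped predictions have loss at most $2$, so the cap and the search failures add $O(\epsilon)$ to the expected regret. We ignore both below.

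*Regret.* Put $v^{(t)}_j=\omega_Iu_j$ during active epochs, and $v^{(t)}_j=0$ otherwise. The gradient descent inequality [Zin03], multiplied by $\omega_I$, is
$$\sum_{t\in I}g_tx^{(t)}_j\big(w^{(t)}_j-v^{(t)}_j\big)\le\omega_I\Big(\frac{u_j^2}{2\eta}+\frac\eta2\sum_{t\in I}(x^{(t)}_j)^2\Big).$$
Since $\mathbb E\omega_I=1$, convexity bounds the expected regret against the sequence $v^{(t)}$ by
$$\frac{LB^2}{2\eta T}+\frac\eta2=O(\epsilon).$$

It remains to compare $v^{(t)}$ with $u$. Scans in different rounds are independent, so (10) yields
$$\sum_t\operatorname{Var}(v^{(t)}\cdot x^{(t)})\le\frac2\sigma\sum_j\sum_{I\text{ active}}\sum_{t\in I}\frac{u_j^2(x^{(t)}_j)^2}{S_I}\le\frac{4LB^2}\sigma=4B^2\epsilon^2T.$$
Bias arises only outside active epochs, where $S_{t,j}<2/d$. Its total over all rounds is at most $\|u\|_1\sqrt{2T/d}\le B\sqrt{2T}$. Therefore
$$\frac1T\sum_t\mathbb E\big|(v^{(t)}-u)\cdot x^{(t)}\big|\le2B\epsilon+B\sqrt{2/T}=O(\epsilon).$$
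The hinge loss is $1$-Lipschitz, which completes the proof. ∎

### B.4 Proof of Theorem 5.4

Pad with zeros so that $d>4$, and let $\mu=\mathbb E[yx]$. Every $u$ in the unit ball has risk $1-u\cdot\mu\ge1-\|\mu\|_2$.

Two queries encode $x^{(t)}/\sqrt d$, controlled on $t$. By Fact 3(1), $\tilde O(\sqrt d)$ queries encode $x^{(t)}/2$ to within $\epsilon$. Apply this to the uniform superposition over $t<T$, multiply by the phases $y^{(t)}$, and undo the preparation of the superposition. The result encodes $\tilde\mu/2$, where
$$\mathbb E\|\tilde\mu-\mu\|_2\le2\epsilon+(T-1)^{-1/2}=O(\epsilon).$$

By Fact 3(2) with $\zeta=\epsilon$, a total of $\tilde O(\sqrt d/\epsilon)$ queries encode a vector $w$ such that
$$\|w\|_2\le1,\qquad\operatorname{Re}\langle w,\tilde\mu\rangle\ge\|\tilde\mu\|_2-O(\epsilon).$$
The second inequality is automatic when $\|\tilde\mu\|_2<2\epsilon$. Hence $\mathbb E\operatorname{Re}\langle w,\mu\rangle\ge\|\mu\|_2-O(\epsilon)$.

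By Fact 3(1) with $\zeta=\epsilon$, another $\tilde O(\sqrt d/\epsilon)$ queries encode a vector $x'$ within $2\epsilon$ of $x^{(T)}$. A Hadamard test, with separate ancillas for the two encodings, returns $\hat y\in\{\pm1\}$ with mean $\operatorname{Re}\langle w,x'\rangle$. Since $w$ is independent of the last example, the expected loss is
$$1-\mathbb E\operatorname{Re}\langle w,\mu\rangle+O(\epsilon)\le1-\|\mu\|_2+O(\epsilon).\qquad∎$$
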